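# RIGIDITY OF COMMON EFFICIENT SOLUTIONS IN HIGHER-ORDER SYMMETRIC DUALITY WITH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one point can be efficient for both programs of the higher-order symmetric dual pair of Tang, Yang and Gao, in which each program has its own variable weight. The kernel is an arbitrary $C^2$ function with $k$ components. The higher-order terms are assumed to vanish to first order, with definite Hessians, when the auxiliary variables are zero. Under rank conditions, we prove that a stationary point is locally efficient for both programs, for some such terms, if and only if the nearby stationary points with the same objective value form a manifold of an explicit dimension, which is at least $k$. For convex-concave kernels with definite partial Hessians, this means that the weighted saddle value is locally linear in the weight. For $k\ge2$ and almost every linear perturbation of the kernel, no such point exists away from the origin.

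*2020 Mathematics Subject Classification.* Primary: 90C29, 90C46; Secondary: 90C26, 90C31.

*Key words and phrases.* Multiobjective programming, higher-order symmetric duality, Łojasiewicz inequality, generic property.

## 1. Introduction

Symmetric dual programs go back to Dorn [6] and Dantzig, Eisenberg and Cottle [4], and higher-order duals to Mangasarian [14]. In multiobjective versions the constraints contain a weight vector. Following Weir and Mond [20], this weight is often frozen in one program when the other is solved. Khurana [13] studied symmetric duality under strong cone-pseudoinvexity. Tang, Yang and Gao [19], correcting a model of Kassem [12], used a higher-order form of this property for a pair in which the weight remains a variable of both programs.

The strong and converse duality theorems of [19] each produce a point that is efficient for both programs. Each assumes a definite Hessian and a linearly independent family of gradients, in addition to generalized convexity. For one objective, it is routine for strong and converse duality to hold at the same point. This suggests a question: *for which kernels is this possible with several objectives?*

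We answer the local form of this question without any convexity assumption, for normalized higher-order terms with definite Hessians. Theorem 3.5 gives a necessary and sufficient condition at every point satisfying the two independence hypotheses, or their analogues at interior points. The condition is very restrictive: even after the weight is normalized, the point must lie in a family of at least $k-1$ parameters of stationary points, all with the same objective vector.

For $k\ge2$, Theorem 3.7 shows that almost every linear perturbation of the kernel destroys all such points away from the origin. If both decision spaces have dimension at least $k$, then even without the rank conditions, the perturbed pair has common efficient solutions away from the origin only for a null set of weights. This dimension bound is sharp.

The closest results known to us are of two kinds. For vector-valued games, minimax and maximin values are known to differ in general; see Nieuwenhuis [15], Corley [3], and Hamel and Löhne [10]. We know of no local characterization or generic statement of the above type. In analysis, a Łojasiewicz inequality with exponent $1/2$ forces the critical set to be a manifold. Feehan [8] proved this for analytic functions, and Rebjock and Boumal [16] for local minima of $C^2$ functions. Their theorems do not cover our $C^2$ saddle problem over arbitrary cones, but we follow the same principle. We also use saddle point reduction in the manner of Amann [1], and linear perturbations as in Spingarn and Rockafellar [18] and Hamada et al. [9].

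Section 2 fixes notation and recalls standard tools. Section 3 contains the results, proofs and examples. Section 4 concludes.

## 2. Preliminaries

Let $K\subset\mathbb R^k$, $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ be closed convex cones with nonempty interiors, with $K$ pointed. Fix $e\in\operatorname{int}K$. A superscript $+$ denotes the positive dual cone, and $\mathcal H^j$ denotes $j$-dimensional Hausdorff measure. The kernel $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ is of class $C^2$. Its partial Jacobians are $D_xf$ and $D_yf$, and $f_\lambda=\lambda^Tf$.

**Definition 2.1.** A feasible point of a $K$-minimization problem, with value $\bar z$, is *locally efficient* if no nearby feasible point has its value in $\bar z-(K\setminus\{0\})$. For maximization, replace $K$ by $-K$.

**Definition 2.2.** A point $\zeta=(x,y,\lambda)\in C_1\times C_2\times\operatorname{int}K^+$ is *stationary* if
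$$\alpha:=\nabla_xf_\lambda(x,y)\in C_1^+,\qquad \beta:=-\nabla_yf_\lambda(x,y)\in C_2^+,\qquad \alpha^Tx=\beta^Ty=0.$$
It is *regular* if, in addition, both of the following hold at $(x,y)$:

(R1) $\operatorname{rank}D_xf=k$, or $x\in\operatorname{int}C_1$ and $\operatorname{rank}D_xf=k-1$;

(R2) $\operatorname{rank}D_yf=k$, or $y\in\operatorname{int}C_2$ and $\operatorname{rank}D_yf=k-1$.

If $x\in\operatorname{int}C_1$, then $\alpha=0$, so $k-1$ is the largest possible rank there. The same applies to $y$.

**Definition 2.3.** At a stationary point, let $\nu_1$ be the number of nonpositive eigenvalues of the form $\nabla_{xx}f_\lambda$ restricted to $\ker D_xf$. Let $\nu_2$ be the number of nonnegative eigenvalues of $\nabla_{yy}f_\lambda$ restricted to $\ker D_yf$. Both are counted with multiplicity. The *index* of the point is
$$d=k+\nu_1+\nu_2 .$$

We use the following known facts.

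**Lemma 2.4.**

(i) (Lyusternik–Graves; see [5].) *Let $\Phi(\chi,\pi)$ be $C^1$, with $\Phi(\bar\chi,\bar\pi)=0$ and $D_\chi\Phi(\bar\chi,\bar\pi)$ surjective. There is $c$ such that, for each $(\chi,\pi)$ near $(\bar\chi,\bar\pi)$, some $\chi'$ satisfies $\Phi(\chi',\pi)=0$ and $|\chi'-\chi|\le c|\Phi(\chi,\pi)|$.*

(ii) ([2].) *If $H$ is symmetric, the number of negative eigenvalues of $\begin{pmatrix}H&J^T\\J&0\end{pmatrix}$ equals $\operatorname{rank}J$ plus the number of negative eigenvalues of $H$ restricted to $\ker J$. The same holds for positive eigenvalues.*

(iii) ([17, §§36–37].) *A continuous convex-concave function on a product of nonempty compact convex sets has a saddle point. Its saddle points form a product set, on which the function is constant.*

(iv) (Coarea formula [7, 3.2.11].) *Let $T$ be a locally Lipschitz map from an open subset of $\mathbb R^{j+k}$ to $\mathbb R^j$. Let $B$ be the union of a null set and the set where $DT$ exists but is not surjective. Then $\mathcal H^k(B\cap T^{-1}(L))=0$ for almost every $L\in\mathbb R^j$.*

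## 3. Common efficient solutions

Let $h(x,y,p)$ and $g(u,v,r)$ be real functions, with $p\in\mathbb R^m$ and $r\in\mathbb R^n$, such that $h,g,\nabla_ph,\nabla_rg$ are $C^1$. The pair of [19], in its form with unnormalized weights, is

$$\text{(MP)}\qquad\begin{aligned}K\text{-}\min\ \ &F(x,y,p):=f(x,y)+[h(x,y,p)-p^T\nabla_ph(x,y,p)]e\\ \text{s.t.}\ \ &w:=\nabla_yf_\lambda(x,y)+(\lambda^Te)\nabla_ph(x,y,p)\in-C_2^+,\\ &y^Tw\ge0,\quad p^Tw\ge0,\quad x\in C_1,\quad\lambda\in\operatorname{int}K^+,\end{aligned}$$

$$\text{(MD)}\qquad\begin{aligned}K\text{-}\max\ \ &f(u,v)+[g(u,v,r)-r^T\nabla_rg(u,v,r)]e\\ \text{s.t.}\ \ &\tilde w:=\nabla_uf_\lambda(u,v)+(\lambda^Te)\nabla_rg(u,v,r)\in C_1^+,\\ &u^T\tilde w\le0,\quad r^T\tilde w\le0,\quad v\in C_2,\quad\lambda\in\operatorname{int}K^+.\end{aligned}$$

Problem (MD) is (MP) for $-f$ and $-g$, with the two arguments and the two cones interchanged. We call this *symmetry*. Throughout, we assume the normalization
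$$h(x,y,0)=g(x,y,0)=0,\quad\nabla_ph(x,y,0)=0,\quad\nabla_rg(x,y,0)=0\qquad\text{for all }(x,y).\tag{1}$$
Then $(\zeta,0)$ is feasible for both programs exactly when $\zeta$ is stationary.

**Definition 3.1.** A stationary point $\bar\zeta=(\bar x,\bar y,\bar\lambda)$ is a *common local efficient solution* if $(\bar\zeta,0)$ is locally efficient for both (MP) and (MD). The terms $h,g$ are *admissible* at $\bar\zeta$ if each of $\nabla_{pp}h(\bar x,\bar y,0)$ and $\nabla_{rr}g(\bar x,\bar y,0)$ is positive or negative definite.

**Remark 1.** (i) Admissibility is hypothesis (i) of [19, Theorems 3.2 and 3.3]. Under (1), hypothesis (ii) of those theorems says that $D_yf$ and $D_xf$ have rank $k$, which implies regularity.

(ii) In [19], compatibility conditions on $h$ and $g$ are imposed only at the solution, whereas (1) holds for all $(x,y)$. More generally, suppose that $h,g$ are $C^2$ and that, at $p=0$ and $r=0$, the identities $h=g=:\theta$, $\nabla_ph=\nabla_y\theta$ and $\nabla_rg=\nabla_x\theta$ hold for all $(x,y)$. Replacing $f,h,g$ by $f+\theta e$, $h-\theta-p^T\nabla_y\theta$ and $g-\theta-r^T\nabla_x\theta$ leaves both programs unchanged and gives (1).

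Fix a stationary point $\bar\zeta$, with vectors $\bar\alpha,\bar\beta$ as in Definition 2.2 and index $d$. Put $\bar z=f(\bar x,\bar y)$ and
$$S=\{\zeta\text{ stationary}:f(x,y)=\bar z\},\qquad G(\zeta)=\lambda^T(f(x,y)-\bar z),\qquad G_\beta(\zeta)=G(\zeta)+\beta^Ty.$$

Let $E_-$ be the subspace of $(y,\lambda)$-space spanned by the eigenvectors of $Q=\nabla^2_{(y,\lambda)}G(\bar\zeta)$ with negative eigenvalues. Let $E_+$ be the subspace of $(x,\lambda)$-space spanned by the eigenvectors of $\nabla^2_{(x,\lambda)}G(\bar\zeta)$ with positive eigenvalues. Regard both as subspaces of $\mathbb R^{n+m+k}$. By Lemma 2.4(ii), $\dim E_+=n-\nu_1$ and $\dim E_-=m-\nu_2$. On a ball about $\bar\zeta$ there is $\kappa>0$ such that
$$a^T\nabla^2G\,a\ge\kappa|a|^2\quad(a\in E_+),\qquad b^T\nabla^2G\,b\le-\kappa|b|^2\quad(b\in E_-).\tag{2}$$
In particular $E_+\cap E_-=\{0\}$. Choose a complement $E_0$ of $E_+\oplus E_-$. Then $\dim E_0=d$, and every point can be written uniquely as
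$$\zeta=\bar\zeta+s+a+b,\qquad s\in E_0,\ a\in E_+,\ b\in E_-.\tag{3}$$
In these coordinates, $x$ does not depend on $b$, and $y$ does not depend on $a$.

We first show that efficiency implies an inequality of Łojasiewicz type.

**Lemma 3.2.** *Let $(\bar\zeta,0)$ be locally efficient for (MP), and let $\nabla_{pp}h(\bar x,\bar y,0)$ be definite. Assume that $D_yf(\bar x,\bar y)$ has rank $k$, or that it has rank $k-1$ and $C_2=\mathbb R^m$. Then there is $c>0$ such that*
$$G_\beta(\zeta)\ge-c\,|\nabla_{(y,\lambda)}G_\beta(\zeta)|^2\tag{4}$$
*for all $(\zeta,\beta)$ near $(\bar\zeta,\bar\beta)$ with $x\in C_1$ and $\beta\in C_2^+$.*

*Proof.* Let $\rho$ be the norm of $\nabla_{(y,\lambda)}G_\beta(\zeta)=(\nabla_yf_\lambda+\beta,\ f-\bar z)$. By (1), $F-f=O(|p|^2)$. All estimates below are uniform near the base point.

Suppose first that the rank is $k$, so that $\bar\beta\ne0$. Treat $(x,\lambda,\beta)$ as parameters and put
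$$\Phi(y,p,t)=\big(F(x,y,p)-\bar z,\ \ w+t\beta,\ \ \beta^Tp\big).$$
At the base parameters, $\Phi$ vanishes at $(\bar y,0,1)$, and its Jacobian there is
$$\begin{pmatrix}D_yf&0&0\\ *&(\bar\lambda^Te)\nabla_{pp}h&\bar\beta\\0&\bar\beta^T&0\end{pmatrix}.$$
The lower right block is invertible, since $\bar\beta^T(\nabla_{pp}h)^{-1}\bar\beta\neq0$. Hence the Jacobian is surjective. As $|\Phi(y,0,1)|=\rho$, Lemma 2.4(i) gives a zero $(y',p,t)$ of $\Phi$ with $|y'-y|+|p|+|t-1|=O(\rho)$.

We claim that $\beta^Ty'\ge0$. Suppose not. The Jacobian is still surjective at this zero, so for small $\varepsilon>0$ there is a nearby solution $(y'',p'',t'')$ of $\Phi=(-\varepsilon e,0,0)$ with $\beta^Ty''<0$ and $t''>0$. There $w=-t''\beta$, so $(x,y'',\lambda,p'')$ is feasible for (MP). Its value is $\bar z-\varepsilon e$, contrary to local efficiency. This proves the claim, and therefore
$$G_\beta(x,y',\lambda)=\lambda^T\big(f(x,y')-F(x,y',p)\big)+\beta^Ty'\ge-O(\rho^2).\tag{5}$$

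Suppose next that $C_2=\mathbb R^m$, so that $\beta=0$. Put $\Phi(y,p,t)=(F-\bar z-te,\ w)$. The range of $D_yf(\bar x,\bar y)$ is $\bar\lambda^\perp$, which does not contain $e$. Hence the Jacobian at $(\bar y,0,0)$ is surjective, and there is a zero $(y',p,t)$ within $O(\rho)$ of $(y,0,0)$. It gives a feasible point with value $\bar z+te$, so $t\ge0$. Thus $G_\beta(x,y',\lambda)\ge-O(\rho^2)$, as in (5).

In both cases, Taylor's formula gives
$$|G_\beta(x,y',\lambda)-G_\beta(x,y,\lambda)|\le\rho|y'-y|+O(|y'-y|^2)=O(\rho^2),$$
and (4) follows. ∎

The next proof uses a standard descent argument of Ekeland type; compare Ioffe [11].

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, let $(\zeta,\beta)$ be sufficiently near $(\bar\zeta,\bar\beta)$, with $x\in C_1$, $\beta\in C_2^+$ and $\nabla G_\beta(\zeta)\perp E_-$. Then $G_\beta(\zeta)\ge0$. If equality holds, then $\nabla_yf_\lambda(x,y)=-\beta$ and $f(x,y)=\bar z$.*

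*Proof.* In this proof write $(y,\lambda)=(\bar y,\bar\lambda)+b+\eta$, with $b\in E_-$ and $\eta\perp E_-$. By the implicit function theorem, the condition $\nabla G_\beta\perp E_-$ locally determines $b$ as a $C^1$ function of $(\eta,x,\beta)$. Let $R(\eta,x,\beta)$ be the corresponding value of $G_\beta$. Then $\nabla_\eta R=\nabla_{(y,\lambda)}G_\beta$, and (4) becomes
$$R\ge-c|\nabla_\eta R|^2\qquad(x\in C_1,\ \beta\in C_2^+).\tag{6}$$

Since $E_-$ is invariant under $Q$, we have $b(\eta,\bar x,\bar\beta)=o(|\eta|)$. Consequently
$$R(\eta,\bar x,\bar\beta)=\tfrac12\eta^TQ\eta+o(|\eta|^2),\qquad\text{with }\eta^TQ\eta\ge0.$$
So we can fix a small $\delta>0$ such that, for all $(x,\beta)\in C_1\times C_2^+$ near $(\bar x,\bar\beta)$, both (6) and $R>-\delta^2/(64c)$ hold on $|\eta|\le\delta$.

Fix such $(x,\beta)$, and suppose that $R(\eta_0)<0$ for some $|\eta_0|\le\delta/2$. Maximize
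$$\sqrt{\max\{-R(\eta),0\}}-\frac{|\eta-\eta_0|}{4\sqrt c}$$
over $|\eta|\le\delta$. This function is positive at $\eta_0$ and negative on $|\eta|=\delta$. A maximizer is therefore interior, has $R<0$, and satisfies $|\nabla\sqrt{-R}|\le1/(4\sqrt c)$. But (6) gives $|\nabla\sqrt{-R}|\ge1/(2\sqrt c)$, a contradiction.

Thus $R\ge0$ on $|\eta|\le\delta/2$. A zero with $|\eta|<\delta/2$ is a local minimizer, so $\nabla_{(y,\lambda)}G_\beta=0$ there. ∎

**Lemma 3.4.** *There is $c'>0$ such that the coordinates (3) of any two points of $S$ near $\bar\zeta$ satisfy $|\Delta a|+|\Delta b|\le c'|\Delta s|$, where $\Delta$ denotes the difference between the two points.*

*Proof.* On $S$ we have $\nabla G=(\alpha,-\beta,0)$. Complementarity gives $\Delta\alpha^T\Delta x\le0$ and $\Delta\beta^T\Delta y\le0$. Writing $s_x,s_y$ for the components of $s$, we obtain
$$(\Delta\nabla G)^T(\Delta a-\Delta b)=\Delta\alpha^T(\Delta x-\Delta s_x)+\Delta\beta^T(\Delta y-\Delta s_y)\le O(|\Delta\zeta||\Delta s|).$$
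On the other hand, $\Delta\nabla G=\tilde H\Delta\zeta$, where $\tilde H$ is the average of $\nabla^2G$ along the segment joining the points. Since $\tilde H$ is symmetric, the mixed terms in $\Delta a$ and $\Delta b$ cancel. By (2),
$$(\Delta\nabla G)^T(\Delta a-\Delta b)\ge\kappa(|\Delta a|^2+|\Delta b|^2)-O(|\Delta\zeta||\Delta s|).$$
The assertion follows because $|\Delta\zeta|\le|\Delta s|+|\Delta a|+|\Delta b|$. ∎

We can now characterize the regular common solutions.

**Theorem 3.5.** (Rigidity) *Let $\bar\zeta$ be a regular stationary point of index $d$. The following are equivalent.*

(i) *$\bar\zeta$ is a common local efficient solution for some $h,g$ that satisfy (1) and are admissible at $\bar\zeta$.*

(ii) *Near $\bar\zeta$, the set $S$ is a topological manifold of dimension $d$.*

(iii) *For every sufficiently small $\varepsilon>0$, $\bar\zeta$ is a common local efficient solution for $h=-\frac\varepsilon2|p|^2$ and $g=\frac\varepsilon2|r|^2$.*

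*In this case, $S$ is near $\bar\zeta$ a Lipschitz graph over a neighborhood of $0$ in $E_0$.*

*Proof.* (i)⇒(ii). If $\bar y\in\operatorname{int}C_2$, replace $C_2$ by $\mathbb R^m$. This shrinks the feasible set of (MP), and locally changes neither (MD) nor $S$. Do the same for $C_1$ if $\bar x\in\operatorname{int}C_1$. Lemma 3.3 and its symmetric counterpart now apply. The latter reads as follows. If $(\zeta,\alpha)$ is near $(\bar\zeta,\bar\alpha)$, with $y\in C_2$, $\alpha\in C_1^+$ and $\nabla(G-\alpha^Tx)\perp E_+$, then $G-\alpha^Tx\le0$, and equality implies $\nabla_xf_\lambda=\alpha$.

Fix a small $\delta>0$. For small $s\in E_0$, with $\zeta$ given by (3), consider
$$\mathcal L_s(a,\beta;b,\alpha)=G(\zeta)-\alpha^Tx+\beta^Ty$$
on the set where $a\in E_+$, $b\in E_-$, $\alpha\in C_1^+$, $\beta\in C_2^+$ and
$$|a|,\ |b|,\ |\alpha-\bar\alpha|,\ |\beta-\bar\beta|\le\delta.\tag{7}$$
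By (2), and because $y$ is independent of $a$ and $x$ is independent of $b$, this function is convex in $(a,\beta)$ and concave in $(b,\alpha)$. Hence it has a saddle point.

For $s=0$, (2) gives
$$\mathcal L_0(a,\beta;0,\bar\alpha)\ge\tfrac\kappa2|a|^2+\beta^T\bar y\ge0,\qquad \mathcal L_0(0,\bar\beta;b,\alpha)\le-\tfrac\kappa2|b|^2-\alpha^T\bar x\le0.$$
So $(0,\bar\beta;0,\bar\alpha)$ is a saddle point with value $0$. We show that it is the only one. If $(a,\beta;b,\alpha)$ is a saddle point, then so is $(a,\beta;0,\bar\alpha)$, by Lemma 2.4(iii). The first inequality gives $a=0$ and $\beta^T\bar y=0$. Moreover, $0$ maximizes $G_\beta(\bar\zeta+\cdot)$ on a ball of $E_-$. Thus $\nabla G_\beta(\bar\zeta)\perp E_-$ and $G_\beta(\bar\zeta)=0$, and the equality case of Lemma 3.3 yields $\beta=\bar\beta$. By symmetry, $b=0$ and $\alpha=\bar\alpha$.

By compactness, the saddle points of $\mathcal L_s$ converge to this unique saddle point as $s\to0$. So the bounds (7) are inactive for small $s$. At such a saddle point, $\beta$ minimizes the linear function $\beta^Ty$ locally, hence globally, on $C_2^+$. Therefore $y\in C_2$ and $\beta^Ty=0$. Likewise $x\in C_1$ and $\alpha^Tx=0$.

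The derivatives of $\mathcal L_s$ in $a$ and $b$ also vanish there. Lemma 3.3 gives $G(\zeta)\ge0$, and its counterpart gives $G(\zeta)\le0$. Both equality cases apply, so
$$\nabla_xf_\lambda=\alpha,\qquad\nabla_yf_\lambda=-\beta,\qquad f(x,y)=\bar z.$$
Hence $\zeta\in S$. Every small $s$ is thus the $E_0$-coordinate of a point of $S$ near $\bar\zeta$. By Lemma 3.4, that point is unique and depends Lipschitz continuously on $s$. This proves (ii) and the last assertion.

(ii)⇒(iii). By Lemma 3.4 and invariance of domain, every small $s$ is the $E_0$-coordinate of a point of $S$ within $O(|s|)$ of $\bar\zeta$. Take $0<\varepsilon<\kappa/(2\bar\lambda^Te)$. Let $(\zeta,p)$ be feasible for (MP) and near $(\bar\zeta,0)$, with $\zeta$ as in (3). Choose $\zeta^*=\bar\zeta+s+a^*+b^*\in S$, and put $\zeta'=\bar\zeta+s+a+b^*=(x,y^*,\lambda')$. Convexity along $E_+$ gives
$$G(\zeta')\ge G(\zeta^*)+\alpha^{*T}(x-x^*)=\alpha^{*T}x\ge0.$$
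Put $\tau=\lambda^Te$. Then $\nabla_yf_\lambda(x,y)=w+\tau\varepsilon p$, and feasibility gives $w^T(y^*-y)\le0$. Strong concavity along $E_-$ now yields
$$\begin{aligned}0\le G(\zeta')&\le G(\zeta)+\tau\varepsilon p^T(y^*-y)+(f(x,y)-\bar z)^T(\lambda'-\lambda)-\tfrac\kappa2|\zeta'-\zeta|^2\\&\le G(\zeta)+\frac{\tau^2\varepsilon^2|p|^2+|f(x,y)-\bar z|^2}{2\kappa}.\end{aligned}$$

Suppose that $F(x,y,p)=\bar z-q$ with $q\in K$. Put $q'=q+\frac\varepsilon2|p|^2e=\bar z-f(x,y)\in K$. Since $\tau\varepsilon\le\kappa/2$ near the base point, the last inequality implies $\lambda^Tq'\le|q'|^2/\kappa$. But $q'$ is small, and $\lambda^Tq'\ge c_0|q'|$ for a fixed $c_0>0$, because $\bar\lambda\in\operatorname{int}K^+$. Hence $q'=0$, and $q=0$ since $K$ is pointed. This proves local efficiency for (MP). The statement for (MD) follows by symmetry.

The implication (iii)⇒(i) is immediate. ∎

**Remark 2.** Rescaling $\lambda$ accounts for one dimension of $S$, and at least $k-1$ dimensions remain. So for $k\ge2$, a point satisfying the conditions of Theorem 3.5 is never isolated among the stationary points with the same value and the same $\lambda^Te$.

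For convex-concave kernels the condition has a simple form.

**Corollary 3.6.** *Suppose that $f_\lambda$ is convex in $x$ and concave in $y$ for every $\lambda\in\operatorname{int}K^+$. Let $\bar\zeta$ be a regular stationary point at which $\nabla_{xx}f_{\bar\lambda}$ is positive definite and $\nabla_{yy}f_{\bar\lambda}$ is negative definite. Then the conditions of Theorem 3.5 hold if and only if*
$$V(\lambda)=\inf_{x\in C_1}\sup_{y\in C_2}\lambda^Tf(x,y)$$
*is linear near $\bar\lambda$.*

*Proof.* Here $d=k$, and the stationary points with weight $\lambda$ correspond to the saddle points of $f_\lambda$ on $C_1\times C_2$. Intersect the cones with small closed balls about $\bar x$ and $\bar y$. For $\lambda$ near $\bar\lambda$, the truncated problem is strongly convex-concave. It has a unique saddle point $(x_\lambda,y_\lambda)$, which is continuous in $\lambda$ by compactness. Near $\bar\lambda$ the ball constraints are inactive, so $(x_\lambda,y_\lambda)$ is a saddle point on $C_1\times C_2$.

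Thus the stationary points near $\bar\zeta$ are exactly the points $(x_\lambda,y_\lambda,\lambda)$. By invariance of domain, condition (ii) says that $f(x_\lambda,y_\lambda)=\bar z$ for all $\lambda$ near $\bar\lambda$. The saddle inequalities give
$$(\mu-\lambda)^Tf(x_\mu,y_\lambda)\le V(\mu)-V(\lambda)\le(\mu-\lambda)^Tf(x_\lambda,y_\mu).$$
Hence $\nabla V(\lambda)=f(x_\lambda,y_\lambda)$ and $V(\lambda)=\lambda^T\nabla V(\lambda)$, which proves the claim. ∎

For $k=1$, $V$ is linear by homogeneity, so the obstruction does not appear in scalar duality. In the next two examples, $k=n=m=2$, $K=\mathbb R^2_+$, $e=(1,1)^T$ and $e'=(1,-1)^T$.

**Example 3.1.** Let $C_1=C_2=\mathbb R\times\mathbb R_+$, let $\gamma_1,\gamma_2>0$, and let
$$f(x,y)=(x_1+y_1)e'+\Big(x_2-y_2+\frac{\gamma_1}2x_1^2-\frac{\gamma_2}2y_1^2\Big)e.$$
Put $t=\lambda^Te'/\lambda^Te$. The only stationary point with weight $\lambda$ has $x=(-t/\gamma_1,0)$ and $y=(t/\gamma_2,0)$. Both partial Jacobians are invertible, so this point is regular and $d=2$. Its value is
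$$\big(\gamma_2^{-1}-\gamma_1^{-1}\big)\big(te'-\tfrac12t^2e\big).$$
If $\gamma_1=\gamma_2$, every stationary point satisfies the conditions of Theorem 3.5. If $\gamma_1\ne\gamma_2$, then $S$ is always a ray, and no admissible terms give a common local efficient solution.

**Example 3.2.** Admissibility cannot be dropped from Theorem 3.5(i). Let $C_1=C_2=\mathbb R^2$, $h=g=0$ and
$$f(x,y)=(x_1+y_1)e'+(x_2+y_2)(|x|^2+|y|^2)e.$$
Then $\partial f_\lambda/\partial y_2=(\lambda^Te)\big(x_1^2+y_1^2+2y_2^2+(x_2+y_2)^2\big)$, and a similar formula holds for $x_2$. Both programs are therefore feasible only when the decision variables vanish. The regular stationary point $(0,0,e)$ is efficient for both, yet $S$ is a ray.

We now show that the condition of Theorem 3.5 is exceptional. Put $N=n+m$ and $\xi=(x,y)$. For $L\in\mathbb R^{k\times N}$, let $f^L(\xi)=f(\xi)+L\xi$. Let $\mathcal E_L$ be the set of stationary points $(\xi,\lambda)$ of $f^L$, with $\xi\ne0$, that are common local efficient solutions for some $h,g$ satisfying (1) and admissible at that point.

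**Theorem 3.7.** (Generic incompatibility) *Let $k\ge2$, and let $f$ be any $C^2$ kernel. For Lebesgue almost every $L$, the following hold.*

(i) *$\mathcal E_L$ contains no regular point.*

(ii) *If $n,m\ge k$, then the weights of the points of $\mathcal E_L$ form a Lebesgue null subset of $\mathbb R^k$, and their objective values form an $\mathcal H^{k-1}$-null set.*

*Proof.* Let $\Pi$ be the projection onto $C=C_1\times C_2$. Put $\Sigma=\operatorname{diag}(I_n,-I_m)$ and $W(\omega)=\Sigma(\Pi\omega-\omega)$. By Moreau's decomposition, $\omega\mapsto(\Pi\omega,\Pi\omega-\omega)$ is a bijection from $\mathbb R^N$ onto the orthogonal pairs in $C\times C^+$. Hence the stationary points of $f^L$ are the points $(\xi,\lambda)=(\Pi\omega,\lambda)$ with $\lambda\in\operatorname{int}K^+$ and
$$\nabla f_\lambda(\Pi\omega)+L^T\lambda-W(\omega)=0.\tag{8}$$
Let $Z_L$ be the set of these $(\omega,\lambda)$. Where $\Pi$ is differentiable, put
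$$P=D\Pi(\omega),\qquad\Gamma=\nabla^2f_\lambda(\xi)P-\Sigma(P-I),\qquad J=Df(\xi)+L.$$
The derivative of the left side of (8) with respect to $(\omega,\lambda)$ is $[\Gamma,\ J^T]$.

The matrix $P$ is block diagonal. It is symmetric, because $\Pi$ is the gradient of $\frac12|\Pi\omega|^2$. Also $\Pi(\omega+t\xi)=(1+t)\xi$ for $t>-1$. It follows that
$$P\Gamma=\Gamma^TP,\qquad P\xi=\xi.\tag{9}$$

*Step 1.* We show that, for almost every $L$, the following hold at $\mathcal H^k$-almost every point of $Z_L$:

(a) $\Pi$ is differentiable at $\omega=(\omega_1,\omega_2)$, and $\omega_i\notin\partial C_i$ for $i=1,2$;

(b) if $\xi\neq0$ and $\Gamma$ is invertible, then $JP\Gamma^{-1}J^T\ne0$;

(c) if $n,m\ge k$, then $(\xi,\lambda)$ is regular;

(d) $[\Gamma,\ J^T]$ has rank $N$.

Write $L=L_0+e\ell^T$ with $e^TL_0=0$ and $\ell\in\mathbb R^N$. Since $\lambda^Te>0$, equation (8) determines $\ell$, and hence $L$, as a locally Lipschitz function $L=T(\omega,\lambda,L_0)$ of $kN+k$ variables. The fibre $T^{-1}(L)$ is a copy of $Z_L$. Where (a) holds, $T$ is differentiable and $D_{(\omega,\lambda)}\ell=-[\Gamma,\ J^T]/\lambda^Te$. So $DT$ is surjective exactly when (d) holds. By Lemma 2.4(iv), it suffices to prove (a)–(c) for almost every $(\omega,\lambda,L_0)$.

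Property (a) follows from Rademacher's theorem and the fact that the boundary of a convex set is null. Fix $(\omega,\lambda)$ satisfying (a). As $L_0$ varies, $P$ and $\Gamma$ stay fixed, and $L_0\mapsto J$ is an affine bijection onto $\mathcal J=\{J:J^T\lambda=W(\omega)\}$.

In the situation of (b), the matrix $M=P\Gamma^{-1}$ is symmetric and nonzero by (9). Choose $\eta$ with $\eta^TM\eta\ne0$. Since $k\ge2$, there is $\vartheta\ne0$ with $\vartheta^T\lambda=0$. Along the line $J+t\vartheta\eta^T$ in $\mathcal J$, the polynomial map $J\mapsto JMJ^T$ has the nonzero leading term $t^2(\eta^TM\eta)\vartheta\vartheta^T$. Its zero set in $\mathcal J$ is therefore null, which proves (b).

For (c), let $J_x$ consist of the first $n$ columns of $J$. Its only restriction is $J_x^T\lambda=\alpha$. Since $n\ge k$, almost every such matrix has rank $k$ if $\alpha\ne0$, and rank $k-1$ if $\alpha=0$. In the second case $\omega_1=x\in C_1$, so $x\in\operatorname{int}C_1$ by (a). This gives (R1), and (R2) follows in the same way.

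*Step 2.* Fix $L$ as in Step 1, and suppose that $\mathcal E_L$ contains a regular point. By Theorem 3.5, there is a Lipschitz family $\zeta(s)$ of stationary points, indexed by a neighborhood of $0$ in $E_0$, on which $f^L$ is constant. We may assume that $\xi\ne0$ on the whole family. Lift it to $Z_L$ by $\omega=\xi-\Sigma\nabla f^L_\lambda(\xi)$.

A Lipschitz map sends the lifted family onto an open subset of $E_0$, and $\dim E_0\ge k$. So the lifted family has positive $\mathcal H^k$-measure, and one of its points satisfies (a)–(d).

At this point, take any $\dot s\in E_0$, and take a limit point $(\dot\omega,\dot\lambda)$ of the difference quotients of the lifted family in the direction $\dot s$. The $E_0$-component of $(P\dot\omega,\dot\lambda)$ is $\dot s$. By (8) and the constancy of $f^L$,
$$\Gamma\dot\omega+J^T\dot\lambda=0,\qquad JP\dot\omega=0.$$
These two equations therefore have a solution space of dimension at least $k$. By (d), the first equation alone has a solution space of dimension exactly $k$. Hence
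$$\Gamma\dot\omega+J^T\dot\lambda=0\ \Longrightarrow\ JP\dot\omega=0.\tag{10}$$

Suppose that $\Gamma\dot\omega=0$. Then $JP\dot\omega=0$ by (10), and $\Gamma^TP\dot\omega=0$ by (9). So $P\dot\omega=0$ by (d), and then $0=\Gamma\dot\omega=\Sigma\dot\omega$. Thus $\Gamma$ is invertible. Now (10) says that $JP\Gamma^{-1}J^T=0$, contrary to (b). This proves (i).

*Step 3.* Let $n,m\ge k$. By (i), $\mathcal E_L$ is contained in the set $\mathcal N$ of nonregular stationary points. By (c), $\mathcal H^k(\mathcal N)=0$, so the weights occurring in $\mathcal N$ form a null set. By Eilenberg's inequality [7, 2.10.25], the slice $\mathcal N\cap\{\lambda^Te=t\}$ is $\mathcal H^{k-1}$-null for some $t>0$. Since $\mathcal N$ is invariant under rescaling $\lambda$, this slice yields all the objective values of $\mathcal N$. They form an $\mathcal H^{k-1}$-null set, because $f^L$ is locally Lipschitz. ∎

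**Remark 3.** Theorem 3.7 does not contradict the theorems of [19], which are conditional. It limits their joint scope. Assume (1), and suppose that the dual efficient solution produced by their strong duality theorem satisfies the Hessian and independence hypotheses of their converse theorem. It is then a regular common local efficient solution with admissible terms. For $k\ge2$ and almost every $L$, this forces $x=y=0$, whatever generalized convexity is used to obtain weak duality.

The last example shows that both restrictions in Theorem 3.7, on the origin and on the dimensions, are needed.

**Example 3.3.** Let all three cones be nonnegative orthants.

(i) *The origin must be excluded.* Let $n=m=k$ and $f(x,y)=x-y$. For small $L$, the stationary points near $(0,0,(1,\dots,1)^T)$ are exactly the points $(0,0,\lambda)$. They are regular, have index $k$ and have value $0$. By Theorem 3.5, they are common local efficient solutions for suitable admissible terms.

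(ii) *The bound $n,m\ge k$ is sharp.* Let $n=k-1$ and $m\ge1$, and take $h=-\frac12|p|^2$ and $g=\frac12|r|^2$. Let $f(x,y)=Ax+\psi(y)$, where $\psi(y)=By-\frac12|y|^2e$. Assume that
$$A^T\bar\lambda>0,\qquad(B^T\bar\lambda)_1>0,\qquad(B^T\bar\lambda)_j<0\quad(j\ge2).$$
Then $\bar x=0$ and $\bar y=((B^T\bar\lambda)_1/\bar\lambda^Te,0,\dots,0)\ne0$ give a stationary point. Assume also that the $k\times k$ matrix $[A,\ \partial_1\psi(\bar y)]$ is invertible. These conditions define a nonempty open set of triples $(A,B,\bar\lambda)$.

At a nearby feasible point of (MP), with $\tau=\lambda^Te$,
$$\lambda^T\bar z\le f_\lambda(x,\bar y)=f_\lambda(x,y)+(w+\tau p)^T(\bar y-y)-\tfrac\tau2|\bar y-y|^2\le\lambda^TF(x,y,p).$$
So the point is locally efficient for (MP).

Now let a nearby feasible point of (MD) have value $\bar z+q$ with $q\in K$. Put $\sigma=|r|^2+\sum_{j\ge2}v_j$. Concavity of $\bar\lambda^T\psi$ and the constraint $u^T\tilde w\le0$ give, for some $c_1>0$,
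$$c_1(|q|+\sigma)\le\bar\lambda^TAu\le|A^T\bar\lambda-\tilde w|\,|u|=o(1)\,|u|.$$
The invertibility assumption gives $|u|=O(|q|+\sigma)$. Hence $q=0$, and the point is locally efficient for (MD). Thus, for an open set of linear perturbations, an open set of weights occurs in $\mathcal E_L$.

## 4. Conclusion

For normalized higher-order terms with definite Hessians, we have characterized the regular stationary points that can be locally efficient for both programs of the pair in [19], with no convexity assumption. The objective vector must be constant on a manifold of stationary points of dimension $k+\nu_1+\nu_2$, and this condition is sufficient for small quadratic terms. With at least two objectives, it fails away from the origin for almost every linear perturbation of any $C^2$ kernel. At regular points away from the origin, a duality theory for typical kernels must therefore restrict the weights or change the model, since a different notion of generalized convexity cannot remove the obstruction.

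## REFERENCES

[1] H. Amann, Saddle points and multiple solutions of differential equations, *Mathematische Zeitschrift*, 169 (1979), 127–166.

[2] Y. Chabrillac and J.-P. Crouzeix, Definiteness and semidefiniteness of quadratic forms revisited, *Linear Algebra and its Applications*, 63 (1984), 283–292.

[3] H. W. Corley, Games with vector payoffs, *Journal of Optimization Theory and Applications*, 47 (1985), 491–498.

[4] G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific Journal of Mathematics*, 15 (1965), 809–812.

[5] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd edition, Springer, 2014.

[6] W. S. Dorn, A symmetric dual theorem for quadratic programs, *Journal of the Operations Research Society of Japan*, 2 (1960), 93–97.

[7] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[8] P. M. N. Feehan, On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half, arXiv:1803.11319.

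[9] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, Topology of Pareto sets of strongly convex problems, arXiv:1904.03615.

[10] A. H. Hamel and A. Löhne, A set optimization approach to zero-sum matrix games with multi-dimensional payoffs, arXiv:1701.08514.

[11] A. D. Ioffe, Metric regularity and subdifferential calculus, *Russian Mathematical Surveys*, 55 (2000), 501–558.

[12] M. A. E. H. Kassem, Higher-order symmetric duality in vector optimization problem involving generalized cone-invex functions, *Applied Mathematics and Computation*, 209 (2009), 405–409.

[13] S. Khurana, Symmetric duality in multiobjective programming involving generalized cone-invex functions, *European Journal of Operational Research*, 165 (2005), 592–597.

[14] O. L. Mangasarian, Second- and higher-order duality in nonlinear programming, *Journal of Mathematical Analysis and Applications*, 51 (1975), 607–620.

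[15] J. W. Nieuwenhuis, Some minimax theorems in vector-valued functions, *Journal of Optimization Theory and Applications*, 40 (1983), 463–475.

[16] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research*, 4 (1979), 425–430.

[19] L. P. Tang, X. M. Yang and Y. Gao, Higher-order symmetric duality for multiobjective programming with cone constraints, *Journal of Industrial and Management Optimization*, 16 (2020), 1873–1884.

[20] T. Weir and B. Mond, Symmetric and self duality in multiple objective programming, *Asia-Pacific Journal of Operational Research*, 5 (1988), 124–133.
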